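# ON THE NUMBER OF THRESHOLDS IN SEGMENTED REGRESSION WITH FEEDBACK

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate the number of thresholds of a segmented linear regression whose regressors, including the partitioning variable, may depend on earlier errors. Every criterion that adds a nonrandom penalty to the log residual sum of squares is shown to be inconsistent for some stationary ergodic design with i.i.d. normal errors. We propose instead to compare clipped sums of squares, charging each boundary for the length of its description. The estimate is strongly consistent if the regressors are stationary and ergodic, no threshold is redundant, and the errors are martingale differences obeying any prescribed superlinear moment condition. No mixing rate, regressor moment or upper bound on the number of thresholds is required. With only a first error moment, no estimator is consistent throughout the class. For arbitrary predictable designs we give a finite-sample condition for correct selection. When the conditional variances have a known bound and there are at least two regressors, this condition is optimal in the worst case up to an absolute constant.

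*Key words and phrases:* Adaptive design, ergodic regressors, heavy tails, martingale differences, segmented regression, strong consistency.

## 1. Introduction

A regression relationship may change its form when an explanatory variable crosses a critical level. That variable is often set in the light of earlier responses. An operator adjusts a temperature after seeing the last yield, and a clinician raises or lowers a dose. In a threshold autoregression the partitioning variable is itself a past response. We call such dependence of the regressors on earlier errors *feedback*.

Let $\mathbf x_t=(1,x_{t1},\dots,x_{tp})'$, and let $z_t=x_{td}$ be the partitioning variable. The model is

$$Y_t=f(\mathbf x_t)+\epsilon_t,\qquad f(\mathbf x_t)=\mathbf x_t'\beta_j^0\ \text{ if } z_t\in R_j=(\tau^0_{j-1},\tau^0_j], \tag{1.1}$$

where $-\infty=\tau^0_0<\dots<\tau^0_{l^0+1}=\infty$. We wish to estimate $l^0$.

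Liu, Wu and Zidek (1997), hereafter LWZ, use a Schwarz criterion with penalty proportional to $(\ln n)^{2+\delta_0}/n$. Their Theorem 4.1 proves weak consistency under four hypotheses:

- The errors are i.i.d. with an exponential moment.
- The errors are independent of the whole design.
- An upper bound for $l^0$ is known.
- The design is ergodic or nonrandom, with positive definite limiting moment matrices on both sides of each threshold.

For changes in a mean over time, Yao (1988) treats normal errors, Yao and Au (1989) finite moments, and Lavielle and Moulines (2000) dependent errors. Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) find optimal detection conditions for independent sub-Gaussian errors. In these problems the order of the observations is fixed in advance.

Feedback is admitted in the threshold autoregressions of Gonzalo and Pitarakis (2002), Chan, Yau and Zhang (2015), Yau, Tang and Lee (2015) and Zhang, Safikhani, Tank and Shojaie (2022). These authors rely on mixing, Markov structure or assumed uniform limit theorems. Mendes (2026) proves weak consistency of penalized least squares with martingale difference errors and a growing list of models. He requires conditional exponential moments and a local linear representation, which he verifies for smooth transition and mixture-of-experts models. We know of no earlier consistency theorem for $l^0$ that allows feedback under ergodicity alone.

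To see the difficulty, suppose that $z_t=\sum_{s<t}2^{-s}\operatorname{sgn}(\epsilon_s)$. A threshold at $z_{n+1}$ then separates the positive errors among the first $n$ from the negative ones. This bisection is familiar in online learning (Littlestone (1988), Rakhlin, Sridharan and Tewari (2015)). We embed it in a stationary ergodic design and conclude that no nonrandom penalty can repair the LWZ criterion.

Our principal result is that a different estimator is strongly consistent for *every* stationary ergodic design under which no threshold is redundant. The errors need only be martingale differences with a prescribed moment beyond the first, and the first moment alone is not enough for any estimator. For nonstationary designs with bounded conditional variances, we also determine the worst-case order of the signal needed to count the thresholds.

Several ingredients are borrowed. Choosing the simplest fit that passes local tests follows Davies and Kovac (2001), Frick, Munk and Sieling (2014) and Fryzlewicz (2024). Exponential bounds for clipped sums come from Catoni (2012); see Audibert and Catoni (2011) for regression and Wang and Ramdas (2023) for martingales. Penalizing by code length follows Barron and Cover (1991). Replacing a rule chosen with hindsight by a family of predictable rules is the device of Ben-David, Pál and Shalev-Shwartz (2009).

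Section 2 defines the estimator and Section 3 evaluates its penalty in examples. The theorems are stated in Section 4 and proved in Section 5.

## 2. The Estimation Procedure

The following holds throughout.

**Assumption 2.1.** For some filtration $\{\mathcal F_t\}$, $\mathbf x_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable and integrable, and $E(\epsilon_t\mid\mathcal F_{t-1})=0$.

Write $f_t=f(\mathbf x_t)$ and $\sigma_t^2=E(\epsilon_t^2\mid\mathcal F_{t-1})\le\infty$, and take $n\ge16$. In the setting of LWZ, the whole design may be put in $\mathcal F_0$.

A *cut* is a set $C=\{t\le n:z_t\le\tau\}$ with $\tau$ real. A *block* is a nonempty difference $A=C'\setminus C$ of two cuts. The block determines both cuts. We describe a cut in two ways.

First, call an index $t$ *decided* for $C$ if some $s<t$ satisfies either $s\in C$, $z_s\ge z_t$, or $s\notin C$, $z_s\le z_t$. Go through the undecided indices in time order, writing 1 for members of $C$ and 0 for the others. The resulting nonempty binary word describes $C$. To a word $w$ whose runs of equal letters have lengths $r_1,\dots,r_k$, assign the length

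$$g(w)=\sum_{i=1}^k\ln(1+r_i).$$

Second, a pair of integers $w=(i,m)$ with $m\ge1$ describes the cut $\{t\le n:z_t\le i/m\}$. Assign it the length $g(w)=\ln(1+|i|)+\ln(1+m)$.

The *cost* $h_n(C)$ is the least length of a description of $C$. Put $H_n=\max_C h_n(C)$ and, for a block $A=C'\setminus C$,

$$\kappa_n(A)=2h_n(C)+2h_n(C')+4(p+3)\ln n .$$

Let $\Theta_n$ consist of the vectors in $[-n,n]^{p+1}$ whose coordinates are multiples of $n^{-2}$. For an index set $T$, let $T^*=\{t\in T:\|\mathbf x_t\|_1\le n\}$. Write $\psi_c(u)=\max\{-c,\min(u,c)\}$, and choose a clipping level $c=c_n\in\{16,\dots,n\}$. For $\beta,\gamma\in\Theta_n$ define

$$G_n(A;\beta,\gamma)=\sum_{t\in A^*}\Big\{2\psi_c\big(a_t(Y_t-\mathbf x_t'\beta)\big)-a_t^2\Big\},\qquad a_t=\psi_1\big(\mathbf x_t'(\gamma-\beta)\big).$$

Without the clipping, this is the reduction in the residual sum of squares when $\gamma$ replaces $\beta$.

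A block $B$ is *acceptable* if there is a $\beta\in\Theta_n$ such that

$$G_n(A;\beta,\gamma)\le 2c\,\kappa_n(A)\quad\text{for all blocks }A\subset B\text{ and all }\gamma\in\Theta_n. \tag{2.1}$$

The estimate $\hat l_n$ is the least $l$ for which $\{1,\dots,n\}$ can be partitioned into $l+1$ acceptable blocks. If there is no such partition, set $\hat l_n=n$.

## 3. Examples

**Example 3.1** (monotone designs). If $z_t$ is monotone in $t$, the word of any cut has at most two runs. Hence $H_n\le2\ln(n+1)$.

**Example 3.2** (continuous innovations). Suppose the conditional densities of $z_t$ given $z_1,\dots,z_{t-1}$, $t\ge2$, are uniformly bounded. Suppose also that $E|z_t|^\delta$ grows at most polynomially for some $\delta>0$. By the Borel–Cantelli lemma there is an integer $K$ such that, almost surely for large $n$, the first $n$ values lie in $[-n^K,n^K]$ and are at least $n^{-K}$ apart. Every cut is then described by a pair $(i,n^K)$ with $|i|\le n^{2K}+1$. So $H_n=O(\ln n)$, without stationarity or mixing.

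**Example 3.3** (fixed boundaries). Let the design be arbitrary, and let $a$ be either rational or an observed value $z_s$. Then both $\{t:z_t\le a\}$ and $\{t:z_t<a\}$ have cost $O(\ln n)$. Indeed, if $a=z_s$, all letters written after time $s$ are equal. If $a$ is rational and never observed, one fixed pair describes both cuts.

**Example 3.4** (few distinct values). A repeated value is always decided, and $\ln(1+r)\le r$. So $H_n$ is at most the number of distinct values among $z_1,\dots,z_n$.

## 4. Asymptotic Properties of the Estimate

We begin with stationary designs. Call a Borel set of regressor values *flat* if $f$ agrees on it with a single linear function, almost everywhere for the law of $\mathbf x_1$. Call an interval $I$ flat if $\{\mathbf x:x_d\in I\}$ is flat. Intervals may be of any type, including single points.

**Assumption 4.1.** The sequence $\{\mathbf x_t\}$ is strictly stationary and ergodic, and the real line cannot be partitioned into fewer than $l^0+1$ flat intervals.

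The second clause is what we mean by saying that no threshold is redundant. For the errors and the nonrandom sequence $c_n$ we offer two alternatives.

**Assumption 4.2.** $\sup_t\sigma_t^2<\infty$ almost surely, $c_n\to\infty$ and $c_n=o(n/\ln n)$.

**Assumption 4.2′.** For a nondecreasing function $\phi\ge0$ with $\phi(u)/u\to\infty$,

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE\{\phi(|\epsilon_t|)\mid\mathcal F_{t-1}\}<\infty\quad\text{almost surely}. \tag{4.1}$$

For large $n$, $c_n=\lceil n\delta_n^{1/2}/\ln n\rceil$, where $\delta_n=n^{-1/4}+\sup_{u\ge n^{1/8}}u/\phi(u)$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 4.1 hold, together with Assumption 4.2 or 4.2′. Then, almost surely, $\hat l_n=l^0$ for all large $n$.*

**Remark.** The hypotheses of LWZ for random designs, with distinct adjacent coefficient vectors, imply Assumptions 2.1 and 4.1 and a constant $\sigma_t^2$. If $(\mathbf x_t,\epsilon_t)_{t\in\mathbb Z}$ is stationary and $\mathcal F_t=\sigma(\mathbf x_{s+1},\epsilon_s:s\le t)$, then (4.1) follows from $E\phi(|\epsilon_1|)<\infty$ by the ergodic theorem. The single choice $\phi(u)=u\ln(1+u)$ thus covers all such errors having a moment of some order above one. They may be heteroscedastic and have infinite variance.

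The requirement $\phi(u)/u\to\infty$ cannot be dropped. Dembo and Peres (1994) found an analogous boundary in testing a mean.

**Theorem 4.2.** *No estimator of $l^0$ is weakly consistent for all models with $p=1$, $l^0\le1$ and i.i.d. pairs $(\mathbf x_t,Y_t)$ that satisfy Assumptions 2.1 and 4.1.*

Nor can Theorem 4.1 be obtained by changing the penalty of LWZ. Let $S_n(l)$ be the least residual sum of squares with $l$ thresholds.

**Theorem 4.3.** *Let $\tilde l_n$ minimize $n\ln S_n(l)+\pi_n(l)$ over $0\le l\le L_n$, where $L_n\ge1$ and the real numbers $\pi_n(l)$ are nonrandom. There is a model satisfying Assumptions 2.1 and 4.1 in which*

$$\liminf_{n\to\infty}P(\tilde l_n=l^0)=0 .$$

*It has $p=1$, $l^0\le1$, $z_t$ uniform on $[0,1)$, and $\epsilon_t$ standard normal and independent of $\mathcal F_{t-1}$. Moreover, there is one such model in which $P(\tilde l_n=l^0)\to0$ whenever $\pi_n(1)-\pi_n(0)=o(n/\ln^6n)$.*

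The last case includes the criteria of Schwarz and of LWZ. There is no conflict with the theorem of LWZ, which excludes feedback.

We now drop stationarity. Measure the departure from linearity on an index set $T$ by

$$D_n(T)=\inf_{\beta\in\mathbb R^{p+1}}\sum_{t\in T^*}\min\{(f_t-\mathbf x_t'\beta)^2,1\}.$$

A *flanking system* consists of blocks $A_j\subset\{t:z_t\in R_j\}$ and $B_j\subset\{t:z_t\in R_{j+1}\}$, $1\le j\le l^0$, with $\max_{B_j}z_t\le\min_{A_{j+1}}z_t$ for $j<l^0$. Let $\Delta_n$ be the largest value of $\min_jD_n(A_j\cup B_j)$ over such systems. Set $\Delta_n=0$ if there are none, and $\Delta_n=\infty$ if $l^0=0$. When $l^0=1$, $\Delta_n=D_n(\{1,\dots,n\})$.

With $\rho(u)=\min(u^2,|u|)$, put

$$U_n(c)=\sum_{t=1}^nE\{\rho(\epsilon_t/c)\mid\mathcal F_{t-1}\}\,\mathbf 1(8\sigma_t^2>c). \tag{4.2}$$

This vanishes when $c\ge8\max_{t\le n}\sigma_t^2$.

**Theorem 4.4.** *Suppose Assumption 2.1 holds, $n\ge16$, and every $\beta_j^0$ lies in $[-n,n]^{p+1}$. The level $c_n$ may depend on the data. On an event of probability at least $1-n^{-2}$, the inequality $U_n(c_n)\le\ln n$ implies the following.*

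(i) *$\hat l_n\le l^0$.*

(ii) *$\hat l_n=l^0$ if some flanking system satisfies*

$$D_n(A_j\cup B_j)\ge9c_n\{\kappa_n(A_j)+\kappa_n(B_j)\},\qquad 1\le j\le l^0. \tag{4.3}$$

*In particular, $\hat l_n=l^0$ if*

$$\Delta_n\ge72c_n\{H_n+(p+3)\ln n\}. \tag{4.4}$$

Here $p$, $l^0$ and the parameters may vary with $n$. In Examples 3.1 and 3.2, with $p$ fixed and a known variance bound, a signal of order $\ln n$ suffices. If the bound is unknown, $c_n$ may tend to infinity arbitrarily slowly.

Both terms in (4.4) are needed.

**Theorem 4.5.** *In each case below there is a family of models satisfying Assumption 2.1, with $\sigma_t^2\le2$ and $l^0\le1$, such that no estimator is weakly consistent at every member. Each member with $l^0=1$ has the stated properties almost surely.*

(a) *Let $p=2$, and let $k_n\uparrow\infty$ be any integers with $k_0=k_1=0$ and $k_{n+2}\le k_n+1$. The properties are $H_n\le k_n+1$ and $\liminf\Delta_n/k_n\ge1/4$.*

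(b) *Let $p\ge2$. The properties are $H_n\le3$ and $\liminf\Delta_n/\ln n\ge(p-1)/6$.*

**Remark.** Fix $p\ge2$. Consider the models with $\sigma_t^2\le2$ in which, almost surely, $\Delta_n\ge K\{H_n+(p+3)\ln n\}$ for large $n$. For $K=1152$, our estimate with $c_n=16$ is strongly consistent on this class. For $K=1/31$, no estimator is weakly consistent on it.

Part (a) is peculiar to thresholds. It shows that even a signal of order $n$ may be insufficient. Part (b) adapts the feedback example of Lai and Wei (1982) and the Bayesian approach to lower bounds in Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021).

A simpler cost covers the nonrandom designs of LWZ.

**Corollary 4.1.** *For nonrandom regressors, Theorem 4.4 remains true with $h_n$ redefined as the constant $\frac12\ln(n+1)$.*

*Suppose further that adjacent coefficient vectors differ and that $\sigma_t^2\le\sigma^2$ for a constant $\sigma^2$. For some $\delta>0$ below half the least gap between thresholds, let $n^{-1}\sum_{t\le n}\mathbf x_t\mathbf x_t'\mathbf 1(z_t\in I)$ have a positive definite limit for every $I=(\tau_j^0-\delta,\tau_j^0]$ and $I=(\tau_j^0,\tau_j^0+\delta]$. Then the redefined estimate is strongly consistent for any constant integer $c\ge\max(16,8\sigma^2)$. It is weakly consistent for $c_n=\min(n,16+\lceil8\hat\sigma^2\rceil)$ if $0\le\hat\sigma^2\to\sigma^2$ in probability.*

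## 5. Proofs

We first prove Theorem 4.4, which rests on two lemmas.

**Lemma 5.1.** *The sum of $e^{-2g(w)}$ over all nonempty words and all pairs is less than 6. For each $w$ there are $\mathcal F_{t-1}$-measurable variables $\chi_t^w\in\{0,1\}$ such that $\chi_t^w=\mathbf 1(t\in C)$ for all $t\le n$ whenever $w$ describes the cut $C$.*

**Proof.** Let $q=\sum_{r\ge1}(1+r)^{-2}<2/3$. A word is determined by its first letter and its run lengths, so the words contribute $2q/(1-q)<4$. The pairs contribute $(1+2q)q<2$.

For a pair, take $\chi_t^w=\mathbf 1(z_t\le i/m)$. For a word, proceed recursively:

1. If some $s<t$ has $\chi_s^w=1$ and $z_s\ge z_t$, put $\chi_t^w=1$.
2. Otherwise, if some $s<t$ has $\chi_s^w=0$ and $z_s\le z_t$, put $\chi_t^w=0$.
3. Otherwise use the next unread letter of $w$, or 0 if none is left.

Then $\chi_t^w$ is a function of $z_1,\dots,z_t$. If $w$ describes $C$, induction on $t$ shows that letters are read exactly at the undecided indices and that every label is correct. ∎

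Let $\bar\beta_j$ be a point of $\Theta_n$ nearest to $\beta_j^0$. Put $\bar f_t=\mathbf x_t'\bar\beta_j$ when $z_t\in R_j$, and

$$b_t=f_t-\bar f_t,\qquad u_t(\gamma)=\psi_1(\mathbf x_t'\gamma-\bar f_t).$$

These variables are $\mathcal F_{t-1}$-measurable, and $|b_t|\le1/(2n)$ when $\|\mathbf x_t\|_1\le n$.

**Lemma 5.2.** *Under the hypotheses of Theorem 4.4, the following holds with probability at least $1-n^{-2}$. For all blocks $A$, all $\gamma\in\Theta_n$, $k\in\{0,1\}$, and all $c\in\{16,\dots,n\}$ with $U_n(c)\le\ln n$,*

$$\sum_{t\in A^*}\psi_c\{u_t(\epsilon_t+b_t-ku_t)\}\le\Big(\frac14-k\Big)\sum_{t\in A^*}u_t^2+c\,\kappa_n(A),\qquad u_t=u_t(\gamma). \tag{5.1}$$

**Proof.** We use two elementary inequalities:

$$e^{\psi_1(v)}\le1+v+\rho(v),\qquad \rho(u+v)\le2\rho(u)+2\rho(v). \tag{5.2}$$

The first is standard for $|v|\le1$. Its right side exceeds 3 for $v>1$ and equals 1 for $v<-1$. The second holds because $\rho$ is even and $\rho^{1/2}$ is increasing and concave, hence subadditive, on $[0,\infty)$.

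Fix descriptions $w,w'$ and values of $\gamma,k,c$. Let

$$I_t=(1-\chi_t^w)\chi_t^{w'}\mathbf 1(\|\mathbf x_t\|_1\le n),\qquad \eta_t=I_tu_t(\epsilon_t+b_t-ku_t)/c .$$

Then $E(\eta_t\mid\mathcal F_{t-1})\le 1/(2nc)-kI_tu_t^2/c$, and $(b_t-ku_t)^2\le2$ when $I_t=1$.

If $8\sigma_t^2\le c$, then, since $c\ge16$,

$$E\{\rho(\eta_t)\mid\mathcal F_{t-1}\}\le I_tu_t^2(\sigma_t^2+2)/c^2\le I_tu_t^2/(4c).$$

Otherwise (5.2) bounds this expectation by $2r_t+4I_tu_t^2/c^2\le2r_t+I_tu_t^2/(4c)$, where $r_t$ is the $t$th term of (4.2). In both cases, by (5.2),

$$\ln E\{e^{\psi_1(\eta_t)}\mid\mathcal F_{t-1}\}\le\mu_t:=\Big(\frac14-k\Big)\frac{I_tu_t^2}{c}+\frac1{2nc}+2r_t .$$

Successive conditioning gives $E\exp\sum_{t\le n}\{\psi_1(\eta_t)-\mu_t\}\le1$. By Markov's inequality,

$$\sum_{t\le n}\{\psi_1(\eta_t)-\mu_t\}\le2g(w)+2g(w')+(4p+9)\ln n \tag{5.3}$$

fails with probability at most $e^{-2g(w)-2g(w')}n^{-4p-9}$. We have $|\Theta_n|=(2n^3+1)^{p+1}\le n^{4p+4}$. Summing over $w,w',\gamma,k,c$ bounds the total failure probability by $72n^{-4}\le n^{-2}$.

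On the remaining event, given $A=C'\setminus C$, take shortest descriptions $w,w'$ of $C,C'$. Then $I_t$ is the indicator of $A^*$. Multiply (5.3) by $c$ and use $c\,\psi_1(v/c)=\psi_c(v)$. Since $1/(2c)+2U_n(c)\le3\ln n$, we obtain (5.1). ∎

**Proof of Theorem 4.4.** Work on the event of Lemma 5.2, with $c=c_n$.

(i) Let $A$ be a block within regime $j$, and take $\beta=\bar\beta_j$. Then $a_t=u_t(\gamma)$ and $Y_t-\mathbf x_t'\beta=\epsilon_t+b_t$. By (5.1) with $k=0$,

$$G_n(A;\bar\beta_j,\gamma)\le-\tfrac12\sum_{t\in A^*}u_t^2+2c\kappa_n(A).$$

So every nonempty regime is an acceptable block, and $\hat l_n\le l^0$.

(ii) Suppose $\hat l_n<l^0$. The $l^0$ intervals $[\min_{A_j}z_t,\max_{B_j}z_t)$ are disjoint, so one of them contains no boundary of the selected partition. For that $j$, $A_j\cup B_j$ lies in one acceptable block. Let $\beta$ be its vector in (2.1).

On $A_j$ take $\gamma=\bar\beta_j$, so that $a_t=-u_t$ with $u_t=u_t(\beta)$. Since $v\psi_1(v)\ge\psi_1(v)^2$,

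$$a_t(Y_t-\mathbf x_t'\beta)\ge-u_t(\epsilon_t+b_t-u_t).$$

As $\psi_c$ is odd and nondecreasing, (5.1) with $k=1$ gives

$$G_n(A_j;\beta,\bar\beta_j)\ge\tfrac12\sum_{t\in A_j^*}u_t^2-2c\kappa_n(A_j).$$

By (2.1), $\sum_{A_j^*}u_t^2\le8c\kappa_n(A_j)$. The same argument applies to $B_j$ with $\gamma=\bar\beta_{j+1}$.

The function $\psi_1^2$ is 2-Lipschitz, so $\min\{(f_t-\mathbf x_t'\beta)^2,1\}\le u_t^2+1/n$ on $A_j^*\cup B_j^*$. Thus

$$D_n(A_j\cup B_j)\le8c\{\kappa_n(A_j)+\kappa_n(B_j)\}+1,$$

which contradicts (4.3). Finally, (4.4) implies (4.3) because $\kappa_n(A)\le4\{H_n+(p+3)\ln n\}$. ∎

Two more lemmas give lower bounds for $D_n$. Write $\mathbf v_t=(f_t,\mathbf x_t')'$, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 5.3.** *Let $T=T^*$ and $M\ge1$. Suppose the vectors $\mathbf v_t$, $t\in T$, have norm at most $M$ and lie in a subspace $W$ that contains $\mathbf e=(1,0,\dots,0)'$. Then*

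$$D_n(T)\ge M^{-2}\min_{\omega\in W,\ \|\omega\|=1}\sum_{t\in T}(\mathbf v_t'\omega)^2 .$$

**Proof.** Given $\beta$, let $\omega$ be the projection of $(1,-\beta')'$ on $W$. Then $f_t-\mathbf x_t'\beta=\mathbf v_t'\omega$. Also $\omega'\mathbf e=1$, so $\|\omega\|\ge1$. Hence $(\mathbf v_t'\omega)^2/(M\|\omega\|)^2$ is at most both $(\mathbf v_t'\omega)^2$ and 1. ∎

**Lemma 5.4.** *Let Assumption 4.1 hold with $l^0\ge1$. Almost surely there are flanking systems for all large $n$ such that, for each $j$,*

$$\kappa_n(A_j)+\kappa_n(B_j)=O(\ln n),\qquad\liminf_{n\to\infty}D_n(A_j\cup B_j)/n>0 .$$

**Proof.** An increasing union of flat sets is flat. Indeed, the coefficient vectors representing $f$ on those sets form a decreasing sequence of nonempty affine subspaces, which is eventually constant.

Let $Q$ be the countable set of rationals and atoms of $z_1$. A *$Q$-interval* is a compact interval, possibly a point, with endpoints in $Q$. An interval meeting $Q$ is, up to a null set, an increasing union of its $Q$-subintervals. Any other interval is null. So an interval is flat if all its $Q$-subintervals are.

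We claim that there are nonflat $Q$-intervals $[\alpha_j,\alpha_j']$, $1\le j\le l^0$, with $\alpha_j'\le\alpha_{j+1}$. Suppose not. Sort the first $N$ points of an enumeration of $Q$ and group them from the left, a group that starts at $a$ taking all $b\ge a$ for which $[a,b]$ is flat. The interval between the first points of consecutive groups is not flat, so there are at most $l^0$ groups. This gives a nondecreasing labelling by $\{1,\dots,l^0\}$ in which points with equal labels span a flat interval.

A diagonal subsequence as $N\to\infty$ yields such a labelling of all of $Q$. Extend it to a nondecreasing labelling of the line. Its level sets partition the line into at most $l^0$ flat intervals, contrary to Assumption 4.1. This proves the claim.

Each of the $l^0$ disjoint intervals $[\alpha_j,\alpha_j')$ must contain a true threshold. So the $j$th contains $\tau_j^0$ and no other. By the first two paragraphs, there are $Q$-intervals $J_j\subset[\alpha_j,\tau_j^0]$ and $K_j\subset(\tau_j^0,\alpha_j']$, and a number $M\ge1$, such that

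$$\mathcal E=\{\mathbf x:x_d\in J_j\cup K_j,\ f(\mathbf x)^2+\|\mathbf x\|^2\le M^2\}$$

is not flat. Put $A_j=\{t\le n:z_t\in J_j\}$ and $B_j=\{t\le n:z_t\in K_j\}$.

Let $W$ be the range of $\Gamma=E\{\mathbf v_1\mathbf v_1'\mathbf 1(\mathbf x_1\in\mathcal E)\}$. A null vector of $\Gamma$ with nonzero first coordinate would make $\mathcal E$ flat. Hence $\mathbf e\in W$. Almost surely, $\mathbf v_t\in W$ whenever $\mathbf x_t\in\mathcal E$.

For large $n$, apply Lemma 5.3 to $T=\{t\le n:\mathbf x_t\in\mathcal E\}\subset A_j\cup B_j$. By the ergodic theorem, $\liminf D_n(A_j\cup B_j)/n$ is at least $M^{-2}$ times the least positive eigenvalue of $\Gamma$. In particular, $A_j$ and $B_j$ are eventually nonempty. Almost surely every atom is observed, so Example 3.3 gives the bound on $\kappa_n$. ∎

**Proof of Theorem 4.1.** Under Assumption 4.2, $U_n(c_n)=0$ for large $n$.

Under Assumption 4.2′, $\delta_n\to0$ and $n^{1/2}\le c_n\le n$ for large $n$. Separating $|u|\le n^{1/8}$ from $|u|>n^{1/8}$ gives

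$$c_n\rho(u/c_n)=\min(u^2/c_n,|u|)\le\delta_n\{1+\phi(|u|)\}.$$

By (4.1), $U_n(c_n)=O(n\delta_n/c_n)=o(\ln n)$ almost surely.

In both cases $c_n\ln n=o(n)$, so Lemma 5.4 gives (4.3) for large $n$. By the Borel–Cantelli lemma, the events of Theorem 4.4 almost surely occur for all large $n$. The result follows, from part (i) alone if $l^0=0$. ∎

**Proof of Corollary 4.1.** There are at most $n+1$ cuts, and they are nonrandom. Let each describe itself, with length $\frac12\ln(n+1)$. Both conclusions of Lemma 5.1 hold, so the proof of Theorem 4.4 is unchanged.

Let $A_j,B_j$ correspond to the two intervals adjoining $\tau_j^0$. The averages $n^{-1}\sum_{A_j\cup B_j}\mathbf v_t\mathbf v_t'$ converge, and the limit is positive definite because $\beta_j^0\ne\beta_{j+1}^0$. Convergence forces $\|\mathbf v_t\|^2=o(t)$ along these indices.

Apply Lemma 5.3 to those indices lying in $(2^k,2^{k+1}]$, where $2^{k+1}\le n$, with $W=\mathbb R^{p+2}$ and $M^2=o(2^k)$. The resulting lower bound tends to infinity with $k$. Since $D_n$ is superadditive over disjoint sets, $\Delta_n/\ln n\to\infty$. Both conclusions now follow from (4.4). ∎

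**Proof of Theorem 4.2.** Let $z$ be uniform on $\{-2,-1,0\}$. Let $Y=0$ when $z<0$, and let $Y$ have law $F$ when $z=0$. Then $l^0=0$ if $F$ has mean zero, and $l^0=1$ otherwise.

Let $\mathcal K$ consist of the laws with $\int y^+dF\le1$ and $\int y^-dF\le1$. It is closed, hence complete, in total variation. Given $F\in\mathcal K$ and $0<\eta<1$, add to $(1-\eta)F$ masses $\eta/2$ at points $a\ge0$ and $-b\le0$. By the choice of $a$ and $b$, the two integrals can be given any values in $[1-\eta,1]$. So the laws with zero mean and those with nonzero mean are both dense in $\mathcal K$.

For any estimator $\tilde l_n$, the map $F\mapsto P_F(\tilde l_n=0)$ is continuous. Under consistency its pointwise limit would be the indicator of zero mean, which is nowhere continuous. But by Baire's theorem, a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. ∎

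**Proof of Theorem 4.3.** Write $\pi_n^*=\pi_n(1)-\pi_n(0)$.

Suppose first that $\pi_n^*\ge\eta n$ for some $\eta>0$ and all large $n$. Take i.i.d. uniform $z_t$ independent of the errors, and $f_t=\theta\mathbf 1(z_t>1/2)$ with $0<\theta^2<\eta$. Lemma 5.4(ii) of LWZ states, in this case, that $\sum\epsilon_t^2-S_n(1)=O_p(\ln^2n)$. As $S_n(0)\le\sum Y_t^2$, we get $\ln\{S_n(0)/S_n(1)\}\le\theta^2+o_p(1)$. Hence $P(\tilde l_n=1)\to0$.

For the remaining cases take $Y_t=\epsilon_t$, so that $l^0=0$. Divide the integers into *spells* by a stationary renewal process whose spell length $\Lambda$ has finite mean. Let the $V_t$ be i.i.d. uniform on $[0,1)$, with the renewal process, the $V_t$ and the normal errors mutually independent. On a spell $\{s+1,\dots,s+m\}$ put

$$z_{s+k}=V_s+2^{-m}\sum_{1\le i<k}2^{-i}\operatorname{sgn}(\epsilon_{s+i})\pmod 1 .$$

Let $\mathcal F_t$ be generated by the renewal process, all the $V_s$, and the errors up to time $t$. Assumption 2.1 holds, and each $z_t$ is uniform. The design is a shift-commuting function of an ergodic process and an independent i.i.d. process, so it is stationary and ergodic.

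Suppose that, along some sequence of $n$,

$$m_n^2/n\to\infty,\qquad nP(\Lambda\ge m_n)\to\infty. \tag{5.4}$$

Along it, each of the following has probability tending to one.

1. The sample contains a complete spell with $m\ge m_n$ and $V_s\in[1/3,2/3]$. Indeed, the first $\lfloor n/(2E\Lambda)\rfloor$ spells starting after time zero end by time $n$, by the law of large numbers, and (5.4) applies to them. Select the first such spell.
2. No observation outside that spell lies within $2^{-m_n}$ of $V_s$. A union bound over all spells and observations gives failure probability at most $n^22^{1-m_n}$.
3. $\sum_{k\le m}\epsilon_{s+k}^+\ge m/3$. This is because the selection is independent of the errors and $E\epsilon_1^+>1/3$.

Put $\tau=V_s+2^{-m}\sum_{i\le m}2^{-i}\operatorname{sgn}(\epsilon_{s+i})$. Then $\tau-z_{s+k}$ has the sign of $\epsilon_{s+k}$. Writing $M_n(u)=\sum_{t\le n}\epsilon_t\mathbf 1(z_t\le u)$, we get

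$$M_n(\tau)-M_n(V_s-2^{-m})=\sum_{k\le m}\epsilon_{s+k}^+\ge m_n/3 .$$

So $|M_n(u)|\ge m_n/6$ for some $u\in[1/4,3/4]$. Fitting a constant on $\{z_t\le u\}$ and zero elsewhere shows that $S_n(1)\le\sum\epsilon_t^2-m_n^2/(36n)$.

On the other hand, $S_n(0)=\sum\epsilon_t^2-O_p(1)$. For the martingale $\sum\mathbf x_t\epsilon_t$ is $O_p(n^{1/2})$, and $n^{-1}\sum\mathbf x_t\mathbf x_t'$ has a positive definite limit. Thus, with probability tending to one,

$$n\ln\frac{S_n(0)}{S_n(1)}\ge n\,\frac{S_n(0)-S_n(1)}{S_n(0)}\ge\frac{m_n^2}{40n}. \tag{5.5}$$

Now suppose $\liminf\pi_n^*/n\le0$. Choose increasing $n_k\ge8^k$ with $\pi_{n_k}^*\le8^{-k}n_k$, and let $m_{n_k}=\lceil2^{-k}n_k\rceil$. Give $\Lambda$ mass $k/n_k$ at $m_{n_k}$ for each $k$, and put the remaining mass at 1. Then $E\Lambda<\infty$ and (5.4) holds along $n_k$. The right side of (5.5) eventually exceeds $\pi_{n_k}^*$, so $P(\tilde l_{n_k}=0)\to0$.

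For the last assertion, take $P(\Lambda\ge m)\sim1/(m\ln^2m)$ and $m_n=\lceil n/\ln^3n\rceil$. Then (5.4) holds along all $n$, and $m_n^2/n\sim n/\ln^6n$. ∎

**Proof of Theorem 4.5.** In each case we construct a law $P_0$ for the infinite data sequence with $l^0=0$, and a mixture $\bar P\ll P_0$ of laws with $l^0=1$. This suffices. Consistency at $P_0$ would give $\bar P(\tilde l_n\ne0)\to0$. Consistency at the other members would give $\bar P(\tilde l_n=1)\to1$, by dominated convergence.

(a) Let $t_k$ be the first $n$ with $k_n=k$, so that $t_1\ge2$ and $t_{k+1}\ge t_k+2$. Let the $\xi_k$ be independent fair signs, and the $e_t$ independent standard normal variables, independent of the signs. Put $z_t=\sum_{i<k}2^{-i}\xi_i$ for $t\in\{t_k-1,t_k\}$, and $z_t=0$ at other times. At $t=t_k$ put $x_{t2}=1$ and $Y_t=\xi_k+e_t$. At other times put $x_{t2}=0$ and $Y_t=e_t$.

If the filtration reveals $\xi_k$ at time $t_k$, this is a model with $f=0$ and $\sigma_t^2\le2$. Call its law $P_0$.

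Now condition on a sign sequence in which both signs have limiting frequency $1/2$, and put $\tau=\sum_i2^{-i}\xi_i$. The design becomes nonrandom and the errors are the $e_t$. The regression function is $x_{t2}$ for $z_t\le\tau$ and $-x_{t2}$ otherwise. These models have $l^0=1$, and their mixture is exactly $P_0$.

Example 3.4 gives $H_n\le k_n+1$. Let $\beta$ have coefficient $b$ on $x_{t2}$. The values of $f_t-\mathbf x_t'\beta$ at $t_k$ and $t_k-1$ differ by $\xi_k-b$. So this pair contributes at least $1/2$ to the sum defining $D_n$ whenever $\xi_kb\le0$. Hence $\liminf\Delta_n/k_n\ge1/4$.

(b) Use $p-1$ groups. The regressors are $z$, a variable $m$, and indicators of all groups but the first. In round $s=1,2,\dots$, observe each group $i$ at $z=-2,-1,0$, with $m=m_{is}$. Let $Y_{is}$ and $\epsilon_{is}$ be the response and error at $z=0$, and set

$$m_{i1}=0,\qquad m_{i,s+1}=m_{is}+Y_{is}/(s+1).$$

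The errors are i.i.d. standard normal. Under $P_0$, $f=0$. Under the alternative indexed by $\theta\in\mathbb R^{p-1}$, $f=0$ for $z\le-1$ and $f=\theta_i-m$ for $z>-1$. Under that alternative,

$$m_{is}=s^{-1}\sum_{r<s}(\theta_i+\epsilon_{ir}).$$

Mix over $\theta\sim N(0,I)$. Given the past, $\theta_i$ is $N(m_{is},1/s)$. So under $\bar P$ the responses are independent centered normal variables, with variance $1+1/s$ at $z=0$ and 1 elsewhere.

By Kakutani (1948), two products of pairwise equivalent laws are equivalent if the squared Hellinger distances are summable. Here those of round $s$ are $O(s^{-2})$. The regressors are the same functions of the responses under both laws, so $\bar P$ is equivalent to $P_0$.

Example 3.4 gives $H_n\le3$. For any $\beta$, the three values of $f_t-\mathbf x_t'\beta$ in group $i$ and round $s$ have second difference $\theta_i-m_{is}$. Since $m_{is}\to\theta_i$, no observation is discarded for large $n$. The triple therefore contributes at least $\min\{(\theta_i-m_{is})^2/6,1\}$ to the sum defining $D_n$.

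Write $\sum_{r<s}\epsilon_{ir}=B(s-1)$ for a Brownian motion $B$. For $u\in[s,s+1)$, the difference between $m_{is}-\theta_i$ and $B(u)/u$ is almost surely $O(u^{-1}\ln^{1/2}(u+1))$, which is square integrable. By ergodicity of the Ornstein–Uhlenbeck process,

$$\int_1^S\frac{B(u)^2}{u^2}\,du=\int_0^{\ln S}\{e^{-v/2}B(e^v)\}^2\,dv\sim\ln S .$$

Hence $\sum_{s\le S}(\theta_i-m_{is})^2\sim\ln S$ almost surely. Summing over the groups gives $\liminf\Delta_n/\ln n\ge(p-1)/6$. ∎

## 6. Concluding Remarks

Under feedback, the gain from a spurious threshold depends on how the observations came to lie on its two sides. A nonrandom penalty on the number of thresholds cannot reflect this, whereas the cost $h_n$ does. Confining the thresholds to the middle of the range does not rescue least squares, since the spurious threshold in the proof of Theorem 4.3 lies in $[1/4,3/4]$.

Our results concern what can be estimated. The constants are large, the grid has $n^{O(p)}$ points, and we make no claim about small samples. The optimality in Theorem 4.5 is over a class of designs, and a particular known design may need less signal. Sharp constants, faster algorithms and errors that are not martingale differences remain to be studied.

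## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39**, 2766-2794.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034-1054.

Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *Proc. 22nd Conference on Learning Theory*.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.

Chan, N. H., Yau, C. Y. and Zhang, R.-M. (2015). LASSO estimation of threshold autoregressive models. *J. Econometrics* **189**, 285-296.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1-65.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106-117.

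Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. Roy. Statist. Soc. Ser. B* **76**, 495-580.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* **119**, 1633-1646.

Gonzalo, J. and Pitarakis, J.-Y. (2002). Estimation and model selection based inference in single and multiple threshold models. *J. Econometrics* **110**, 319-352.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49**, 214-224.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154-166.

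Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.* **21**, 33-59.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**, 285-318.

Liu, J., Wu, S. and Zidek, J. V. (1997). On segmented multivariate regression. *Statist. Sinica* **7**, 497-525.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161**, 111-153.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**, 1586-1610.

Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* **163**, 168-202.

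Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* **6**, 181-189.

Yao, Y.-C. and Au, S. T. (1989). Least-squares estimation of a step function. *Sankhyā Ser. A* **51**, 370-381.

Yau, C. Y., Tang, C. M. and Lee, T. C. M. (2015). Estimation of multiple-regime threshold autoregressive models with structural breaks. *J. Amer. Statist. Assoc.* **110**, 1175-1186.

Zhang, K., Safikhani, A., Tank, A. and Shojaie, A. (2022). Penalized estimation of threshold auto-regressive models with many components and thresholds. *Electron. J. Statist.* **16**, 1891-1951.
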